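# Policy Mixing Overfits in Linear CMDPs with Adversarial Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy mixing blends the current policy with a small amount of the uniform policy. It is a standard way to bound dual variables in constrained Markov decision processes (CMDPs). With linear function approximation it produces weighted LogSumExp softmax policies, whose covering number limits the known guarantee for mixing to $\widetilde{\mathcal O}(K^{3/4})$ over $K$ episodes. We ask whether a loss of this kind comes from the analysis or from the algorithm, and show that it comes from the algorithm. First, the log-covering number after $n\ge d$ mixing steps is $\widetilde\Theta(nd)$ once the feature dimension $d$ is at least polylogarithmic. The previous bound was $\widetilde{\mathcal O}(n^2d^2)$. Second, an adaptive adversary can use this capacity to make the policy memorize the learner's sampling noise. With the usual $\sqrt K$ tuning, mixing causes $\widetilde\Omega(K^{3/4})$ regret in a two-step, two-action problem of dimension $\mathcal O(\log^3K)$. Among tunings that mix at least once per inverse step size, the best exponent is exactly $2/3$. Third, retracting old mixing steps removes the problem and gives $\widetilde{\mathcal O}(\sqrt K)$ regret and violation on every interval of episodes.

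## 1 Introduction

In safe reinforcement learning, an agent minimizes its loss in an unknown environment while keeping an expected cost within a budget. The CMDP is the usual model for this task. When the losses change adversarially, a common approach is to pair a mirror descent update of the policy with a gradient update of a dual variable.

Such methods must be able to leave a policy that has become unsafe. Policy mixing provides this ability by keeping all action probabilities away from zero. It is used in $\widetilde{\mathcal O}(\sqrt K)$ algorithms for constrained online optimization (Wei et al., 2020), tabular CMDPs (Qiu et al., 2020) and linear mixture CMDPs (Yu, Bae and Lee, 2026b).

Linear CMDPs are harder, because past transitions are reused to evaluate policies that depend on those transitions. The analysis therefore needs a cover of the policy class. Yu, Bae and Lee (2026a) identified the class generated by mixing and bounded its log-covering number by $\widetilde{\mathcal O}(n^2d^2)$. By mixing only periodically, they obtained $\widetilde{\mathcal O}(K^{3/4})$ regret and violation. Yu, Wei and Lee (2026) then reached $\widetilde{\mathcal O}(\sqrt K)$ over the full horizon with an algorithm that does not mix.

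Neither work shows that mixing does any harm. A large cover only makes a union bound expensive, and the perturbation in question has size $1/K$. This leads to the following question:

> *Does policy mixing itself increase the regret in linear CMDPs, or does it only obstruct the proof?*

**Main Contributions.** We show that mixing increases the regret by a polynomial factor, and we show how to prevent this.

- The log-covering number of weighted LogSumExp softmax policies is $\widetilde{\mathcal O}(d^2+nd)$, and the term $nd$ is necessary (Theorem 1).
- Our main result is a regret lower bound for policy optimization with mixing and least-squares evaluation (Theorem 2). If the algorithm is tuned for a rate $R$ below $K^{2/3}$, its regret can be $\widetilde\Omega(K/\sqrt R)$. For example, adding a mixing step of weight $K^{-3}$ to the algorithm of Cassel and Rosenberg (2024) raises its worst-case regret from $\widetilde{\mathcal O}(\sqrt K)$ to $\widetilde\Omega(K^{3/4})$. To our knowledge, this is the first proof that the complexity of the policy class causes regret in linear MDPs.
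- Periodic mixing can attain $\widetilde{\mathcal O}(K^{2/3})$. A schedule that retracts old mixing steps attains $\widetilde{\mathcal O}(\sqrt K)$ regret and violation on every interval, and it also competes with changing policies (Theorem 3). The earlier guarantees above concern one fixed comparator over the full horizon.

Appendix A discusses further related work and the sources of our tools.

## 2 Problem Setting

**Finite-Horizon Adversarial CMDP.** We use the model of Yu, Bae and Lee (2026a). It has finite state and action spaces $\mathcal S,\mathcal A$, horizon $H$, unknown kernels $\mathbb P_h$, initial state $s_1$ and budget $b\in[0,H]$. There are $K\ge3$ episodes.

Before episode $k$, an adversary who knows the model and the history chooses losses $f_h^k:\mathcal S\times\mathcal A\to[0,1]$. The agent follows a policy $\pi^k$ and then sees $f^k$. At each visited pair it also sees a cost sample $g_h^k\in[0,1]$ with conditional mean $g_h(s_h^k,a_h^k)$. We write $V_\ell^\pi$ for the expected total of $\ell$ under $\pi$ from $s_1$. A policy is feasible if $V_g^\pi\le b$.

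For an interval $I\subseteq[K]$ and feasible Markov policies $(\pi_k^*)_{k\in I}$, let

$$\mathrm{Regret}(I)=\sum_{k\in I}\big(V_{f^k}^{\pi^k}-V_{f^k}^{\pi_k^*}\big),\qquad \mathrm{Violation}(I)=\Big[\sum_{k\in I}\big(V_g^{\pi^k}-b\big)\Big]_+ .$$

The path length of the comparators is $P_I=\sum_{k-1,k\in I}\sum_h\|q_h^k-q_h^{k-1}\|_1$, where $q_h^k$ is the law of $(s_h,a_h)$ under $\pi_k^*$. We write $\mathrm{Regret}(K)$ for the regret over $[K]$ against the best fixed feasible policy.

**Linear CMDP.** A known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$ satisfies

$$\mathbb P_h(s'\mid s,a)=\phi(s,a)^\top\psi_h(s'),\qquad f_h^k=\phi^\top\vartheta_{f,h}^k,\qquad g_h=\phi^\top\vartheta_{g,h}.$$

The vectors $\vartheta_{f,h}^k$, $\vartheta_{g,h}$ and $\sum_{s'}|\psi_h(s')|$ have norm at most $\sqrt d$. With $\phi_h^j=\phi(s_h^j,a_h^j)$, define

$$\Lambda_h^k=I_d+\sum_{j<k}\phi_h^j\phi_h^{j\top},\quad \widehat\psi_h^kV=(\Lambda_h^k)^{-1}\sum_{j<k}\phi_h^jV(s_{h+1}^j),\quad \widehat\vartheta_{g,h}^k=(\Lambda_h^k)^{-1}\sum_{j<k}\phi_h^jg_h^j .$$

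Set $\widehat\vartheta_{f,h}^k=\vartheta_{f,h}^k$.

**Assumption 1 (Slater Condition).** Some Markov policy $\bar\pi$ satisfies $V_g^{\bar\pi}\le b-\gamma$ with $\gamma>0$. The agent knows neither $\bar\pi$ nor $\gamma$.

**Weighted LogSumExp Softmax Policies.** Let $\mathrm{Mix}(\pi)=(1-\theta)\pi+\theta\pi_{\rm unif}$. We use the contraction factor $\rho(z)=1/(1+K^{4z-1})$ of Cassel and Rosenberg (2024). For $z\ge0$ it satisfies

$$2z\rho(z)\le1,\qquad 1-\rho(z)\le K^{-1/2}+\mathbf 1\{z>1/8\}.\tag{1}$$

Fix $\beta\ge 0$ and $B\ge\max\{\beta,2\sqrt d\}$. A *score* is a function

$$S=\rho(z)(\phi^\top w-cz),\qquad z=\beta\|\phi\|_\Sigma,$$

where $\|w\|_2,|c|\le B$ and $0\preceq\Sigma\preceq I_d$. The class $\Pi_n$ consists of the policies $\pi_n$ obtained from $\pi_0=\pi_{\rm unif}$ by

$$\pi_i(\cdot\mid s)\propto \mathrm{Mix}(\pi_{i-1}(\cdot\mid s))\,e^{S_i(s,\cdot)},\qquad i=1,\dots,n,\tag{2}$$

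with scores that share one matrix $\Sigma$. Its covering number $\mathcal N_\epsilon(\Pi_n)$ refers to the distance $\max_s\|\pi(\cdot\mid s)-\pi'(\cdot\mid s)\|_1$.

## 3 Challenges and Novel Techniques

**Novelty 1: Mixing as a Memory.** A softmax policy depends only on the sum of its scores, so a score followed by its negative leaves no trace. Mixing changes this, because it caps the log-odds of two actions near $\log(1/\theta)$. If the first score pushes a state beyond the cap, the excess is removed, and the reverse push leaves a lasting displacement. States that stay far from the cap are almost unaffected.

Nearly orthogonal features therefore let us address one state at a time. A policy in dimension $\mathcal O(\log^3K)$ can store a number of bits that is polynomial in $K$.

**Novelty 2: From Memory to Regret.** Suppose an action leads to one of $N$ equally likely states. The adversary stores in each state whether it has been sampled too often or too rarely. The empirical value of the action can then be wrong by order $\sqrt{N/K}$.

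This does not yet give regret. To expose the error, the losses must distinguish the two actions at those states, and a persistent difference would erase the memory. We alternate the sign of the difference, which preserves the memory but makes the errors cancel over time. We then move the probability of entering those states in phase with the error. The learner enters mostly when it underestimates the loss, and pays order $\sqrt{NK}$ in total.

**Novelty 3: Retracting Mixing Steps.** The capacity of a policy depends on how many mixing steps it retains. We recompute the policy as if most earlier steps had never occurred and retain only $\mathcal O(\log K)$ of them. Retraction can only decrease the unnormalized weights, which is the direction needed in the regret analysis.

## 4 Algorithm

A *schedule* gives a set $\mathcal T_t\subseteq\{0,\dots,t-1\}$ of retained mixing times for each $t\ge0$. We consider two:

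$$\text{periodic: }\ \mathcal T_t=\{j<t:\tau\text{ divides }j\},\qquad \text{dyadic: }\ \mathcal T_{t+1}=\{2^i\lfloor t/2^i\rfloor:i\ge0\}.$$

For example, the dyadic schedule has $\mathcal T_{14}=\{0,8,12,13\}$.

---

**Algorithm 1: Primal-Dual Policy Optimization with a Mixing Schedule**

**Input:** a schedule, step sizes $\alpha,\eta$, and a bonus size $\beta$.

**Initialization:** $\theta=1/K$, $Y_1=0$, and $\widehat V_{\ell,H+1}^k=0$ for all $k$ and $\ell\in\{f,g\}$.

For $k=1,\dots,K$:

1. If $k=1$, or if $\det\Lambda_h^k\ge2\det\Lambda_h^{k_e}$ for some $h$, start an epoch. Set $k_e=k$ and $z_h=\beta\|\phi\|_{(\Lambda_h^{k_e})^{-1}}$ for every $h$.
2. Let $t=k-k_e$. To obtain $\pi_h^k$, start from $\pi_{\rm unif}$. For $j=0,\dots,t-1$, apply $\mathrm{Mix}$ if $j\in\mathcal T_t$, then multiply by $\exp(-\alpha\widehat Q_h^{k_e+j})$ and normalize.
3. Execute $\pi^k$ and observe the feedback.
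4. For $h=H,\dots,1$ and $\ell\in\{f,g\}$, set
$$w_{\ell,h}^k=\widehat\vartheta_{\ell,h}^k+\widehat\psi_h^k\widehat V_{\ell,h+1}^k,\quad \widehat Q_{\ell,h}^k=\rho(z_h)(\phi^\top w_{\ell,h}^k-z_h),\quad \widehat V_{\ell,h}^k=\langle\pi_h^k,\widehat Q_{\ell,h}^k\rangle .$$
5. Set $G_k=1+\max_{j\le k}Y_j$ and $\widehat Q_h^k=(\widehat Q_{f,h}^k+Y_k\widehat Q_{g,h}^k)/G_k$.
6. Set $Y_{k+1}=[Y_k+\eta(\widehat V_{g,1}^k(s_1)-b)]_+$.

---

Lines 1 and 4 follow Cassel and Rosenberg (2024) and Yu, Bae and Lee (2026a). Each new epoch at least doubles $\prod_h\det\Lambda_h^k$, so the number of epochs is at most

$$E=1+dH\log_2(K+1).$$

In line 2, the updates between consecutive retained mixing times add up to one score. Stored partial sums of the parameters therefore let us evaluate the policy at a state in $\mathcal O(|\mathcal A|(d^2+nd))$ operations, where $n=\max_{t\le K}|\mathcal T_t|$. The running time is polynomial and does not depend on $|\mathcal S|$.

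### 4.1 Comparison of Mixing Schedules

With the periodic schedule, line 2 is the policy update of Yu, Bae and Lee (2026a). A schedule enters our bounds through $n$ and through the cost $\lambda$ of adapting to a new comparator. With $\iota=\log(K|\mathcal A|)+17$, these are as follows.

| Schedule | $n$ | $\lambda$ |
|---|---|---|
| periodic | $\lceil K/\tau\rceil$ | $\iota/\alpha+2H\tau$ |
| dyadic | at most $2+\log_2K$ | $(1+\log_2K)\,\iota/\alpha$ |

A periodic schedule must trade one quantity against the other. The dyadic schedule keeps both small.

The lower bound concerns algorithms that never retract a mixing step. It allows arbitrary bonuses and truncations of a given size.

**Definition 1.** A *mixing algorithm with parameters* $(\alpha,\theta,\tau,\bar\beta)$ chooses its policies as deterministic functions of the history, subject to the following conditions.

- It updates $\pi_h^{k+1}\propto\widetilde\pi_h^k\exp(-\alpha\widehat Q_h^k)$, where $\widetilde\pi^k$ is $\pi^k$ or $\mathrm{Mix}(\pi^k)$. It mixes at least once in any $\tau$ consecutive episodes.
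- It may reset the policy to $\pi_{\rm unif}$ at most $E$ times.
- With $\widehat V_h^k=\langle\pi_h^k,\widehat Q_h^k\rangle$ and $\widehat V_{H+1}^k=0$, its estimates satisfy
$$\big|\widehat Q_h^k-f_h^k-\phi^\top\widehat\psi_h^k\widehat V_{h+1}^k\big|\le\bar\beta\big(\|\phi\|_{(\Lambda_h^k)^{-1}}+K^{-1/2}\big).\tag{3}$$

These conditions need only hold on our hard instance, whose constraint is vacuous.

### 4.2 Main Results

Let $r=3\log K+6$ and $D=\lceil4(r+1)^2\log K\rceil=\mathcal O(\log^3K)$.

**Theorem 1.** For $\epsilon\in(0,1]$,

$$\log\mathcal N_\epsilon(\Pi_n)=\mathcal O\big((d^2+nd)\log(ndBK/\epsilon)\big).$$

Conversely, let $\theta\in[K^{-3},K^{-1}]$, $2\le n\le K/100$ and $d>D$. There is a feature map with two actions for which

$$\log_2\mathcal N_{1/2}(\Pi_n)\ge\lfloor n/2\rfloor\,\lfloor(d-1)/D\rfloor .$$

Standard regret bounds contain the terms $1/\alpha$ and $\bar\beta\sqrt K$. Their maximum is thus the rate for which an algorithm is tuned.

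**Theorem 2.** There is an absolute constant $c_0>0$ such that the following holds for all sufficiently large $K$. Let $\theta\in[K^{-3},K^{-1}]$, $1\le\tau\le1/\alpha$ and $\bar\beta\ge1$. Suppose that

$$R:=\max\{1/\alpha,\ \bar\beta\sqrt K\}\le K^{2/3}/\log^6K .$$

There are a linear CMDP with $H=|\mathcal A|=2$, $d=D+4$, $g=0$, $b=H$, and an adversary, on which every mixing algorithm with these parameters has

$$\mathrm{Regret}(K)\ge\frac{c_0K}{\sqrt R\,\log^5K}$$

with probability $1-\mathcal O(1/K)$.

The usual tuning has $R=\widetilde\Theta(\sqrt K)$, so its regret is $\widetilde\Omega(K^{3/4})$. The condition $\tau\le1/\alpha$ covers mixing in every episode, as well as the ratio $\alpha\tau=1/H$ used by Yu, Bae and Lee (2026a).

**Corollary 1.** Consider Algorithm 1 with a periodic schedule, or the algorithm of Yu, Bae and Lee (2026a) with $\beta_b=\beta$ and $\beta_w=4\beta\log K$. For every $\beta\ge0$ and $1\le\tau\le1/\alpha$, there are an instance with $H=|\mathcal A|=2$, $d=D+4$ and an adversary that force regret $\Omega(K^{2/3}/\log^8K)$ with probability $1-\mathcal O(1/K)$.

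**Theorem 3.** Let Assumption 1 hold, let $\alpha\le1/H$, and let $\delta\in(0,1)$. Use either schedule, with

$$\beta=CH\sqrt{(d^2+nd)\log(dHK/\delta)},\qquad U=H\lambda E+\tfrac12\alpha H^3K,\qquad \eta=1/U,$$

where $C$ is a sufficiently large absolute constant. With probability at least $1-\delta$, Algorithm 1 satisfies

$$\mathrm{Regret}(I)=\widetilde{\mathcal O}\Big(\mathcal E_n+\frac{H^2U}{\gamma^2}+\frac{H^2\lambda P_I}{\gamma}\Big),\qquad \mathrm{Violation}(I)=\widetilde{\mathcal O}\Big(\mathcal E_n+\frac{HU}{\gamma}\Big)$$

simultaneously for all intervals and all feasible comparators. Here $\mathcal E_n=dH^2\sqrt{(d+n)K}+d^2H^4(d+n)$, and $\widetilde{\mathcal O}$ hides powers of $\log(dHK|\mathcal A|/\delta)$.

Suppressing polynomial factors in $d,H,1/\gamma$, we obtain the following rates on every interval.

| Schedule | $H\alpha$ | Comparators | Regret and violation |
|---|---|---|---|
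| periodic, $\tau=\lceil K^{2/3}\rceil$ | $1/\tau$ | fixed | $\widetilde{\mathcal O}(K^{2/3})$ |
| dyadic | $K^{-1/2}$ | fixed | $\widetilde{\mathcal O}(\sqrt K)$ |
| dyadic | $\sqrt{(1+P)/K}$ | $P_I\le P\le K-1$ | $\widetilde{\mathcal O}(\sqrt{K(1+P)})$ |

The first row matches Corollary 1. The other two give interval and dynamic guarantees that Yu, Wei and Lee (2026) do not provide. Their result is stronger in other respects: it needs no Slater condition, has better dependence on $H$, and covers adversarial costs and hard violation. Our last row requires a known bound $P$.

## 5 Analysis

This section states the main lemmas. Complete proofs are in the appendices.

**Covering Number.** Bounding each normalized update separately gives a Lipschitz constant exponential in $n$. Normalizing once, at the end, avoids this.

**Lemma 1.** If two score sequences in (2) satisfy $\max_i\|S_i-S_i'\|_\infty\le\epsilon$, their policies are at distance at most $e^{2n\epsilon}-1$.

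Both lower bounds use the next lemma. For actions $\{+,-\}$, the *logit* of a distribution is $\log(\pi(+)/\pi(-))$. If $\theta\ge K^{-3}$, then

$$|\text{logit}|\le\log(2/\theta)\le r-5\quad\text{immediately after mixing.}\tag{4}$$

**Lemma 2.** Let logits evolve by $x_{j+1}=\widetilde x_j+(A_{j+1}-A_j)+\varepsilon_j$, where $\widetilde x_j$ is $x_j$ or its value after mixing. Suppose that $\sum_j|\varepsilon_j|\le1$ and that there are at most $1/(100\theta)$ mixing steps. If $x_0\le A_0-4$ and $A_j\ge-1$ for all $j$, then $x_j\le A_j-2$ for all $j$. The same holds with the two actions exchanged.

We call $A_j$ the *offset*. By (4), raising the offset to $r$ establishes the initial condition. The lemma then says that the displacement survives when the offset returns to zero.

**Regret Lower Bound.** In the hard instance, the learner enters the memory states with probability $p_k$. Let $\Gamma_k$ be the true excess loss of entering, and let $\widehat\Gamma_k$ be its estimate. Against the policy that never enters, the regret is

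$$\sum_kp_k\Gamma_k=\underbrace{\sum_kp_k\widehat\Gamma_k}_{\text{(I)}}+\underbrace{\sum_kp_k(\Gamma_k-\widehat\Gamma_k)}_{\text{(II)}}.\tag{5}$$

Over the second half of the episodes, we show that (I) is at least $-\widetilde{\mathcal O}(R)$ and that (II) is $\Omega(\sqrt{NK})$, with $N=\widetilde\Theta(K/R)$.

**Good Event.** The remaining lemmas use the parameters of Theorem 3. Write $\ell^k=f^k$ when $\ell=f$ and $\ell^k=g$ when $\ell=g$.

**Lemma 3.** With probability at least $1-\delta$, for all $k,h,I$ and $\ell\in\{f,g\}$,

$$|\widehat Q_{\ell,h}^k|\le H,\qquad \widehat Q_{\ell,h}^k\le\rho(z_h)\big(\ell_h^k+\mathbb P_h\widehat V_{\ell,h+1}^k\big),\qquad \sum_{k\in I}\big(V_{\ell^k}^{\pi^k}-\widehat V_{\ell,1}^k(s_1)\big)\le\widetilde{\mathcal O}(\mathcal E_n).$$

**Dual Variable Bound.** On this event, each state has small regret on every interval. This bounds the Lagrangian regret and then the dual variable.

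**Lemma 4.** For all $h,s,a$ and every interval $I$ inside an epoch,

$$\sum_{k\in I}\Big(\langle\pi_h^k(\cdot\mid s),\widehat Q_h^k(s,\cdot)\rangle-\widehat Q_h^k(s,a)\Big)\le\lambda+\tfrac12\alpha H^2|I| .$$

**Lemma 5.** For every interval $I$ and all Markov comparators, feasible or not,

$$\sum_{k\in I}\Big(\widehat V_{f,1}^k(s_1)-V_{f^k}^{\pi_k^*}+Y_k\big(\widehat V_{g,1}^k(s_1)-V_g^{\pi_k^*}\big)\Big)\le G_{\max I}\,(U+H\lambda P_I).$$

**Lemma 6.** We have $Y_k\le33H/\gamma$ for all $k\le K+1$.

## 6 Conclusion

Policy mixing lets a low-dimensional policy store many bits. When transitions are reused for evaluation, an adversary can fill this memory with sampling noise and turn it into regret. Retaining only logarithmically many mixing steps prevents this and keeps the ability to adapt on every interval.

Our lower bound uses an adaptive adversary and polylogarithmic dimension. It remains open (i) whether constant dimension suffices, and (ii) whether feedback through the dual variable can cause the same failure when the losses are fixed in advance.

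## A Related Work

**Online Adversarial Linear MDP.** Several algorithms are designed to keep their policy classes small. Zhong and Zhang (2023) update in batches, Sherman et al. (2024) use a warm-up phase, and Cassel and Rosenberg (2024) contract the features. These works prove upper bounds only. Li et al. (2024) obtain near-optimal dynamic regret in the occupancy path length for unconstrained linear mixture MDPs, which need no policy cover.

**Tracking and Interval Regret.** Mixing is the fixed-share update of Herbster and Warmuth (1998). Keeping logarithmically many starting times is a known device (Hazan and Seshadhri, 2009; György et al., 2012). In those methods, the surviving weights can still depend on discarded experts. We recompute the weights, which removes this dependence and keeps the cover small. The level-set argument in Lemma 5 follows Luo and Schapire (2015). Bounding dual variables through interval regret follows Castiglioni et al. (2024).

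**Adaptive Data Analysis and Hysteresis.** Aligning a query with sampling noise is the basic mechanism of adaptive overfitting (Dwork et al., 2015; Blum and Hardt, 2015). Our adversary can submit only low-dimensional linear losses, so it must make the learner build the query. The memory it uses resembles the stop operator of hysteresis theory (Krasnosel'skii and Pokrovskii, 1989). Lemma 1 is an elementary case of the nonexpansiveness of positive linear maps in Hilbert's projective metric (Birkhoff, 1957).

## B Covering Number

**Proof of Lemma 1.** Fix a state. Mixing is a linear map $T$ with nonnegative entries. Hence the policy is proportional to

$$\omega=\mathrm{diag}(e^{S_n})\,T\cdots\mathrm{diag}(e^{S_1})\,T\pi_{\rm unif}.$$

Replacing the scores changes each entry of $\omega$, and also $\|\omega\|_1$, by a factor in $[e^{-n\epsilon},e^{n\epsilon}]$. Each probability therefore changes by a factor in $[e^{-2n\epsilon},e^{2n\epsilon}]$. ∎

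**Proof of Lemma 2.** Mixing sends the odds $e^x$ to

$$\frac{(1-\theta/2)e^x+\theta/2}{(\theta/2)e^x+1-\theta/2}\le e^x+\theta .$$

Since $A_j\ge-1$, we have $e^{x_{j+1}-A_{j+1}}\le e^{|\varepsilon_j|}(e^{x_j-A_j}+e\theta)$. The term $e\theta$ is needed only at mixing steps. Iterating gives $e^{x_j-A_j}\le e\,(e^{-4}+e/100)<e^{-2}$. ∎

For any $N\le K$, there are unit vectors $v_1,\dots,v_N\in\mathbb R^D$ with

$$|\langle v_i,v_j\rangle|\le1/(r+1)\qquad(i\ne j).\tag{6}$$

To see this, draw independent coordinates $\pm D^{-1/2}$. By Hoeffding's inequality, a given pair violates (6) with probability at most $2e^{-D/(2(r+1)^2)}\le2/K^2$. There are fewer than $K^2/2$ pairs.

**Proof of Theorem 1.** The function $\rho$ is $(\log K)$-Lipschitz, and $z=\beta\|\Sigma^{1/2}\phi\|_2\le B$. Therefore

$$\|S-S'\|_\infty\le\|w-w'\|_2+B|c-c'|+3B^3\log K\,\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F .$$

By Lemma 1, it suffices to approximate each score within $\epsilon/(4n)$. There are $d^2+n(d+1)$ parameters, each bounded by $B$. A net of these parameters gives the upper bound.

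For the lower bound, let $N=\lfloor n/2\rfloor$ and $J=\lfloor(d-1)/D\rfloor$. Reserve one coordinate $e_0$ and $J$ disjoint groups of $D$ coordinates. Let $v_i^{(j)}$ be $v_i$ placed in group $j$. Give state $(i,j)$ the features $\frac12(e_0\pm v_i^{(j)})$.

Take $\Sigma=0$. The constant $\rho(0)\ge1/2$ can be absorbed into $w$, so every linear function $\phi^\top w$ with $\|w\|_2\le\sqrt d$ is a score.

Given signs $\sigma_{ij}$, use $w=-r\sum_j\sigma_{ij}v_i^{(j)}$ in step $2i-1$ and its negative in step $2i$. These vectors have norm $r\sqrt J\le\sqrt d$. If $n$ is odd, the last score is zero. Let the offset of a state be the running sum of $S(+)-S(-)$.

Suppose $\sigma_{ij}=-1$. After step $2i-1$, the offset of state $(i,j)$ is $r$. The next mixing step makes its logit at most $r-5$, by (4). All later offsets lie in $[-1,1]$ by (6), and the final offset is zero. Lemma 2 shows that the final logit is at most $-2$. Symmetrically, it is at least $2$ if $\sigma_{ij}=1$.

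We obtain $2^{NJ}$ policies at pairwise distance at least $2\tanh1>1$. ∎

## C Regret Lower Bound

### C.1 Proof of Theorem 2

Asymptotic notation refers to $K\to\infty$, with absolute constants. We omit the rounding of $K/4$. Let $L=\log K$ and set

$$N=\Big\lfloor\frac K{RL^8}\Big\rfloor,\quad \epsilon=\sqrt{\frac NK},\quad \kappa=\frac{L^2R}K,\quad T=\Big\lceil\frac{NL^3}\alpha\Big\rceil,\quad W=\Big\lceil\frac{4r}\alpha\Big\rceil,\quad M=\Big\lfloor\frac4\alpha\Big\rfloor .$$

The hypotheses give $K^{1/4}\le N\le\sqrt K$ and $\kappa=o(1)$. Since $E=\mathcal O(L^4)$, they also give

$$ET=o(K),\quad \theta T=o(1),\quad \alpha\kappa T=o(1),\quad NW+M=o(T),\quad \kappa K+E/\alpha=o(\epsilon K).\tag{7}$$

For the last relation, the left side is $\mathcal O(L^4R)$, while $\epsilon K=\Theta(K/(L^4\sqrt R))$ and $R^{3/2}\le K/L^9$.

**Step 1: The instance.** Write $\mathbb R^d$ as the orthogonal sum of $\mathbb R^D$ and four coordinate directions $e_1,\dots,e_4$. Take $v_1,\dots,v_N$ satisfying (6). There are three kinds of states.

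- The initial state has $\phi(s_1,+)=e_1$ and $\phi(s_1,-)=e_2$.
- Each *memory state* $i\in[N]$ has $\phi(i,\pm)=\frac12\big(e_3\pm(e_4+v_i)\big)$.
- For each $e'$ among $e_4$ and the coordinate vectors of $\mathbb R^D$, there are two *probe states*. Their features are $\frac12(e_3+e')$ and $\frac12(e_3-e')$, whichever action is taken.

Let $\mu_+$ and $\mu_-$ be uniform on the memory states and the probes, respectively. Set $\psi_h=e_1\mu_++(e_2+2e_3)\mu_-$. Thus action $\pm$ at $s_1$ leads to $\mu_\pm$.

In episode $k$, the adversary chooses $|u_k|\le1/2$ and $w_k\in\mathrm{span}(e_4)\oplus\mathbb R^D$ with $\|w_k\|_2\le1/4$. It sets

$$\vartheta_{f,1}^k=(\tfrac12+u_k)e_1+\tfrac12e_2,\qquad \vartheta_{f,2}^k=e_3-w_k .$$

All conditions of Section 2 hold. With $\nu_i^k=\langle e_4+v_i,w_k\rangle$, we have $f_2^k(i,\pm)=\frac12\mp\frac12\nu_i^k$. The probe losses average to $1/2$.

Let $p_k=\pi_1^k(+\mid s_1)$, with logit $y_k$. Let $x_i^k$ be the logit of $\pi_2^k(\cdot\mid i)$, and put $\chi_i^k=\tanh(x_i^k/2)$. The true excess loss of action $+$ at $s_1$ is

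$$\Gamma_k=u_k-\frac1{2N}\sum_i\nu_i^k\chi_i^k .$$

The regret against always choosing $-$ is $\sum_kp_k\Gamma_k$.

**Step 2: Forcing exploration.** Use $w_k=0$ in the first $K/2$ episodes.

In the first quarter, set $u_k=-\epsilon/L$. If $\sum p_k<K/8$ over this quarter, set $u_k=0$ and $w_k=0$ from then on. The regret against $+$ is then at least $\epsilon K/(8L)$.

Otherwise set $u_k=4\epsilon/L$ in the second quarter. If $\sum(1-p_k)<K/8$ over this quarter, stop in the same way. The regret against $-$ is then at least $\epsilon K/(4L)$.

Both outcomes prove the theorem. In the remaining case, the regret against $-$ so far is at least $-\epsilon K/(4L)$. Outside an event of probability $\mathcal O(1/K)$, Azuma's inequality shows that each action has been taken at $s_1$ at least $K/10$ times.

**Step 3: The learner's estimates.** Draw in advance an i.i.d. sequence $X_1,X_2,\dots$ from $\mu_+$, and let the $j$th use of action $+$ at $s_1$ lead to $X_j$. Do the same for action $-$.

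For a block of $m$ consecutive indices, let $Z=\|\sum_j(\mathbf 1_{X_j}-\mu_+)\|_1$. Then $\mathbb EZ\le\sqrt{Nm}$. If $m\ge N$, each coordinate has variance $\varsigma^2\ge m/(2N)\ge1/2$ and fourth moment at most $3\varsigma^4+\varsigma^2\le5\varsigma^4$. Hölder's inequality then gives $\mathbb EZ\ge\sqrt{Nm/10}$.

By McDiarmid's inequality, with probability $1-\mathcal O(1/K)$, all blocks within $[K]$ satisfy $|Z-\mathbb EZ|=\mathcal O(\sqrt{mL})=o(\sqrt{Nm})$.

Let $\widehat\mu^k$ be the empirical distribution of the memory states visited before episode $k$, and let $\xi^k=\widehat\mu^k-\mu_+$. For $K/2<k_0\le k\le k_0+T$, the block bounds give

$$\|\xi^k\|_1=\Theta(\epsilon),\qquad \|\xi^k-\xi^{k_0}\|_1=\mathcal O\Big(\frac{T\epsilon+\sqrt{NT}}K\Big)=o(\epsilon).\tag{8}$$

A Chernoff bound shows that, with probability $1-\mathcal O(1/K)$, all probe frequencies have relative error $\mathcal O(\sqrt{dL/K})$ at every sample size between $K/10$ and $K$. We work on all these events from now on.

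The sum of $\phi\phi^\top$ over the probes dominates half the projection onto $\mathrm{span}(e_3,e_4)\oplus\mathbb R^D$. Each probe has been visited $\Omega(K/d)$ times. Hence, for $k>K/2$, all memory and probe features satisfy $\|\phi\|_{(\Lambda_2^k)^{-1}}=\mathcal O(\sqrt{d/K})$. By (3), $\widehat Q_2^k=f_2^k+\mathcal O(\kappa)$ at these states.

For an action taken $m$ times at $s_1$, the least-squares backup is $m/(m+1)$ times the empirical mean of $\widehat V_2^k$. Applying (3) again gives

$$\widehat\Gamma_k:=\widehat Q_1^k(s_1,+)-\widehat Q_1^k(s_1,-)=u_k-\tfrac12\sum_i\widehat\mu^k(i)\nu_i^k\chi_i^k+\mathcal O(\kappa).$$

Therefore

$$\Gamma_k-\widehat\Gamma_k=\tfrac12\sum_i\xi_i^k\nu_i^k\chi_i^k+\mathcal O(\kappa).\tag{9}$$

Let a tilde denote the value after the optional mixing step. Unless a reset occurs,

$$x_i^{k+1}=\widetilde x_i^k+\alpha\nu_i^k+\mathcal O(\alpha\kappa),\qquad y_{k+1}=\widetilde y_k-\alpha\widehat\Gamma_k .\tag{10}$$

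**Step 4: The losses in the second half.** In each episode, the adversary selects $w_k$ and a target $\Delta_k\in\{0,\pm\frac14\}$ as described below. It then sets

$$u_k=\Delta_k+\tfrac12\sum_i\widehat\mu^k(i)\nu_i^k\chi_i^k .$$

This depends only on the history and gives $\widehat\Gamma_k=\Delta_k+\mathcal O(\kappa)$. We will always have $|\nu_i^k|\le1/4$, so $|u_k|\le3/8$. To *steer* means to take $\Delta_k=\frac14\mathrm{sign}(y_k)$, with $\mathrm{sign}(0)=1$.

Divide the second half into windows of length $T$. In a window starting at $k_0$, put $\sigma_i=\mathrm{sign}(\xi_i^{k_0})$ and proceed in two stages.

*Writing.* For $i=1,\dots,N$ in turn, use $w_k=-\sigma_iv_i/4$ for $W$ episodes and then $w_k=\sigma_iv_i/4$ for $W$ episodes. Steer throughout.

*Reading.* Repeat the following cycle until the window ends.

| Part | Length | $w_k$ | $\Delta_k$ |
|---|---|---|---|
| 1 | $M$ | $e_4/4$ | $0$ |
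| 2 | $6M$ | $0$ | $1/4$ |
| 3 | $M$ | $-e_4/4$ | $0$ |
| 4 | $6M$ | $0$ | $-1/4$ |

If the learner resets, use $w_k=0$ and steer for the rest of the window.

**Step 5: The resulting policies.** Consider a window up to its first reset. Define the offsets $A_i^k=\alpha\sum_{j=k_0}^{k-1}\nu_i^j$. All offsets return to zero after each write and after each reading cycle. By (6) and the choice of $M$, we have $|A_i^k|\le1$ except while state $i$ itself is being written.

Suppose $\sigma_i=-1$. During its write, the offset is nonnegative and reaches at least $r$. At the peak, a mixing step has occurred within the last $\tau\le W$ episodes. By (4), (10) and $\alpha\tau\le1$, the logit there is at most $r-4$. By (7), Lemma 2 applies from the peak onward. The case $\sigma_i=1$ is symmetric.

Thus $\sigma_ix_i^k\ge1$ for all $i$ throughout the reading stage. Since $\tanh(1/2)>0.46$, (8) gives

$$0.4\,\|\xi^{k_0}\|_1\le\sum_i\xi_i^k\chi_i^k\le1.1\,\|\xi^{k_0}\|_1\qquad\text{during reading.}\tag{11}$$

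Next consider $y_k$. Mixing moves it toward zero, so steering gives

$$|y_{k+1}|\le\max\{|\widetilde y_k|-\alpha/5,\ 1/3\}.$$

By (4), we have $|y_k|\le1/3$ after $\mathcal O(L/\alpha)$ episodes of steering, and hence at the start of reading.

Without errors or mixing, part 2 would lower $y_k$ by $3\alpha M/2\in[4.5,6]$, and part 4 would restore it. While $|y_k|\le7$, each episode adds a deviation of $\mathcal O(\alpha\kappa+\theta)$. By induction and (7), the total deviation within a window is $o(1)$. Thus $y_k\le1/2$ throughout reading, and

$$p_k\ge\tfrac13\ \text{ in part 1},\qquad p_k\le\tfrac1{50}\ \text{ in part 3}.\tag{12}$$

**Step 6: Term (I).** In the second half, $y_k>1$ can hold only during an initial run of steering episodes. In those episodes $p_k\widehat\Gamma_k\ge0$. Afterward $y_k\le1$, so $1-p_k\ge1/4$.

Let $p_{k+1}'$ be the updated probability before any reset. Jensen's inequality gives

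$$\alpha\widetilde p_k\widehat\Gamma_k\ge-\log\big(1-\widetilde p_k+\widetilde p_ke^{-\alpha\widehat\Gamma_k}\big)=\log\frac{1-p_{k+1}'}{1-\widetilde p_k}.$$

Replacing $\widetilde p_k$ by $p_k$ changes each side by $\mathcal O(\theta)$. The logarithms then telescope between resets, with bounded endpoint terms. Since $\theta K\le1$,

$$\sum_{k>K/2}p_k\widehat\Gamma_k\ge-\mathcal O(E/\alpha)=-o(\epsilon K).$$

**Step 7: Term (II).** By (11) and (12), a complete reading cycle contributes at least

$$\frac M8\Big(\frac{0.4}3-\frac{1.1}{50}\Big)\|\xi^{k_0}\|_1=\Omega(M\epsilon)$$

to $\frac12\sum_kp_k\sum_i\xi_i^k\nu_i^k\chi_i^k$. A cycle has length $14M$.

By (7), all but $o(K)$ episodes of the second half lie in complete cycles of windows without a reset. By (8), each other episode contributes at least $-\mathcal O(\epsilon)$. The error terms in (9) total $\mathcal O(\kappa K)=o(\epsilon K)$. Hence term (II) over the second half is $\Omega(\epsilon K)$.

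Together with Steps 2 and 6, this gives regret $\Omega(\epsilon K)$. Including the early stops, the regret is in every case $\Omega(\epsilon K/L)=\Omega(K/(L^5\sqrt R))$. ∎

### C.2 Proof of Corollary 1

All instances below have $g=0$ and $b=H$. Their estimated costs are nonpositive, so the dual variable stays at zero and the two algorithms coincide.

Cases 1–3 use a simple instance. Both initial actions have feature $e_1$ and zero loss. They lead to one state with a bad action and a good action, whose features are $e_1$ and $e_2$. At that state the estimates are $\rho(z)(f-z)$, with $z=\beta/\sqrt{1+m}$, where $m$ is the action's count at the start of the epoch. Put $\Delta=\beta/\sqrt K$. Each case assumes that the earlier ones do not apply.

*Case 1: $1/\alpha\ge K^{2/3}/L^8$.* Use losses $1$ and $0$. By (1), the estimates lie in $[-1/2,1]$. The logit therefore stays in $[-3/2,3/2]$ for the first $\min\{K,\lfloor1/\alpha\rfloor\}$ episodes. Each of these has constant regret.

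*Case 2: $\Delta>1/30$.* Use the same losses. In the first $K/900$ episodes we have $z\ge1$, so the estimates have magnitude at most $K^{-3}$. The policy stays nearly uniform, and the regret is $\Omega(K)$.

*Case 3: $\beta\sqrt K\ge K^{2/3}/(30L^6)$.* Use losses $1$ and $1-\Delta$. Suppose the bad action is taken at most $K/1000$ times. For $k>K/2$, it then has $z\ge30\Delta$, so its estimate is at most $1-30\Delta$. The good action has $z\le3\Delta$, because $1+m$ at most doubles within an epoch. By (1), its estimate is at least $1-5\Delta$.

Each exponential update thus raises the logit of the bad action by at least $25\alpha\Delta$. Mixing and resets only move it toward zero. By (4), it becomes nonnegative within $\tau+r/(\alpha\Delta)=o(K)$ episodes and remains so.

Hence either the bad action is taken more than $K/1000$ times, or its probabilities sum to at least $K/8$. By Azuma's inequality, its probabilities sum to $\Omega(K)$ with probability $1-\mathcal O(1/K)$. The regret is then $\Omega(\Delta K)=\Omega(\beta\sqrt K)$.

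*Case 4: None of the above.* Use the instance of Theorem 2. There the backup $X=f_h^k+\phi^\top\widehat\psi_h^k\widehat V_{h+1}^k$ satisfies $|X|\le2$. By (1),

$$|\widehat Q_h^k-X|\le2(1-\rho(z_h))+z_h\le2K^{-1/2}+17z_h .$$

The epoch rule gives $\Lambda_h^k\preceq2\Lambda_h^{k_e}$, so (3) holds with $\bar\beta=25\beta+2$. In this case $R\le K^{2/3}/L^6$, and Theorem 2 applies. ∎

## D Good Event

We use two standard results. The first is uniform self-normalized concentration (Jin et al., 2020, Lemma D.4). Let $\mathcal V$ be a fixed class of functions bounded by $H$, with sup-norm covering number $\mathcal N$ at scale $1/K$. For fixed $h$, with probability at least $1-\delta'$, all $k\le K$ and $V\in\mathcal V$ satisfy

$$\Big\|\sum_{j<k}\phi_h^j\big(V(s_{h+1}^j)-\mathbb P_hV(s_h^j,a_h^j)\big)\Big\|_{(\Lambda_h^k)^{-1}}^2\le4H^2\Big(\frac d2\log(K+1)+\log\frac{\mathcal N}{\delta'}\Big)+8 .\tag{13}$$

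The same bound with $\mathcal N=1$ holds for the cost noise (Abbasi-Yadkori et al., 2011, Theorem 1). The second is the elliptical potential bound (Jin et al., 2020, Lemma D.2):

$$\sum_{k\le K}\|\phi_h^k\|_{(\Lambda_h^k)^{-1}}^2\le2d\log(K+1).\tag{14}$$

**Proof of Lemma 3.** Take $B=K(\sqrt d+KH+\beta)$. Let $\mathcal V$ consist of the functions $\langle\pi,Q\rangle$, where $\pi\in\bigcup_{m\le n}\Pi_m$ and $Q$ is a score clipped to $[-H,H]$. Theorem 1 and its proof give $\log\mathcal N=\mathcal O((d^2+nd)\log B)$.

Apply (13) and its cost version at every step, with total failure probability $\delta/2$. The ridge term adds a bias of at most $(H+1)\sqrt d$ in $\Lambda_h^k$-norm. For sufficiently large $C$, whenever $\widehat V_{\ell,h+1}^k\in\mathcal V$ we obtain

$$|\phi^\top w_{\ell,h}^k-X|\le\beta\|\phi\|_{(\Lambda_h^k)^{-1}}\le z_h,\qquad X:=\ell_h^k+\mathbb P_h\widehat V_{\ell,h+1}^k .$$

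Consequently,

$$\rho(z_h)(X-2z_h)\le\widehat Q_{\ell,h}^k\le\rho(z_h)X .\tag{15}$$

We prove by induction, forward in $k$ and backward in $h$, that

$$\|w_{\ell,h}^k\|_2\le\sqrt d+KH,\qquad |\widehat Q_{\ell,h}^k|\le H-h+1,\qquad \widehat V_{\ell,h}^k\in\mathcal V .$$

The first claim follows from $\Lambda_h^k\succeq I_d$ and $|\widehat V_{\ell,h+1}^k|\le H-h$. The second follows from (15) and (1). For the third, use $\alpha\le1$, $1+Y_j\le G_j$ and the first claim for earlier episodes. These show that the summed scores in line 2 have parameters bounded by $B$, so $\pi_h^k\in\bigcup_{m\le n}\Pi_m$. This proves the first two assertions of the lemma.

By telescoping, $V_{\ell^k}^{\pi^k}-\widehat V_{\ell,1}^k(s_1)$ is the expected sum of $X-\widehat Q_{\ell,h}^k$ along a trajectory of $\pi^k$. By (1) and (15), it is at most $H^2/\sqrt K+\mathbb E_kZ_k$. Here $\mathbb E_k$ conditions on the history before episode $k$, and

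$$Z_k=\sum_h\min\{2H,\ 2z_h+64Hz_h^2\}(s_h^k,a_h^k)\in[0,2H^2].$$

For $Z\in[0,1]$ we have $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$. Applying Markov's inequality to the resulting supermartingale gives, with probability at least $1-\delta/2$,

$$\sum_{k\le K}\mathbb E_kZ_k\le2\sum_{k\le K}Z_k+4H^2\log(2/\delta).$$

Finally, $z_h^2\le2\beta^2\|\phi\|_{(\Lambda_h^k)^{-1}}^2$. By (14) and Cauchy–Schwarz,

$$\sum_{k\le K}Z_k=\widetilde{\mathcal O}\big(H\beta\sqrt{dK}+dH^2\beta^2\big)=\widetilde{\mathcal O}(\mathcal E_n).$$

The terms $\mathbb E_kZ_k$ are nonnegative, so the bound holds on every interval. ∎

## E Detailed Proofs for the Analysis

We work on the event of Lemma 3.

**Proof of Lemma 4.** Fix $h,s$ and use local time $t=k-k_e$. Write $Q^t=\widehat Q_h^k(s,\cdot)$ and $\pi^t=\pi_h^k(\cdot\mid s)$. Call $[t_0,t_1)$ *stable* if

- either $t_0=0$ or $t_0-1\in\mathcal T_{t_0}$, and
- $\mathcal T_t\cap[0,t_0)=\mathcal T_{t_0}$ for all $t\in[t_0,t_1)$.

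The first condition and $\alpha H\le1$ give $\pi^{t_0}(a)\ge e^{-2}\theta/|\mathcal A|$.

For $t_0\le t\le t_1$, define $\omega^t$ by starting from $\pi^{t_0}$ and replaying steps $t_0,\dots,t-1$ under $\mathcal T_t$, without normalization. Represent mixing by the map

$$\omega\mapsto\omega+\frac\theta{1-\theta}\|\omega\|_1\pi_{\rm unif}.$$

Stability gives $\pi^t=\omega^t/\|\omega^t\|_1$ for $t<t_1$.

This map is monotone and increases every entry, so deleting a mixing step can only decrease the weights. Both schedules satisfy $\mathcal T_{t+1}\subseteq\mathcal T_t\cup\{t\}$. Together with Hoeffding's lemma, this gives

$$\frac{\|\omega^{t+1}\|_1}{\|\omega^t\|_1}\le(1+2e^2\theta)\langle\pi^t,e^{-\alpha Q^t}\rangle\le\exp\Big(15\theta-\alpha\langle\pi^t,Q^t\rangle+\tfrac12\alpha^2H^2\Big).$$

Also $\|\omega^{t_1}\|_1\ge\pi^{t_0}(a)\exp(-\alpha\sum_{t=t_0}^{t_1-1}Q^t(a))$. Since $\theta=1/K$, comparing the two bounds shows that the regret on a stable interval is at most $\iota/\alpha+\frac12\alpha H^2(t_1-t_0)$.

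For the periodic schedule, an interval is stable when $\tau$ divides $t_0-1$. Discarding fewer than $\tau$ initial episodes costs at most $2H\tau$.

For the dyadic schedule, an interval is stable when $t_0\le1$. It is also stable when its length is at most the largest power of two dividing $t_0-1$. Advancing $t_0$ by that power at least doubles the power. Any interval is therefore a disjoint union of at most $1+\log_2K$ stable intervals. ∎

**Proof of Lemma 5.** Let $\mathcal R_k$ be the $k$th summand in the statement. Define

$$\mathcal D_h^k(s,a)=\langle\pi_h^k(\cdot\mid s),\widehat Q_h^k(s,\cdot)\rangle-\widehat Q_h^k(s,a),$$

$$\mu_h^k(s,a)=\mathbb E_{\pi_k^*}\Big[\mathbf 1\{s_h=s,a_h=a\}\prod_{j<h}\rho(z_j(s_j,a_j))\Big].$$

Unroll the second inequality of Lemma 3 along a trajectory of $\pi_k^*$. Since $f^k+Y_kg\ge0$ and $\rho\le1$,

$$\mathcal R_k/G_k\le\sum_{h,s,a}\mu_h^k(s,a)\mathcal D_h^k(s,a).\tag{16}$$

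Fix $h,s,a$, and let $J$ be the intersection of $I$ with an epoch. For each $x>0$, split $\{k\in J:\mu_h^k(s,a)>x\}$ into maximal intervals and apply Lemma 4 to each. Integrating over $x$ gives

$$\sum_{k\in J}\mu_h^k\mathcal D_h^k\le\lambda\Big(\mu_h^{\min J}+\sum_{k-1,k\in J}[\mu_h^k-\mu_h^{k-1}]_+\Big)+\tfrac12\alpha H^2\sum_{k\in J}\mu_h^k .$$

Within an epoch, the product of contraction factors is a fixed function of the trajectory with values in $[0,1]$. Hence $\sum_{s,a}[\mu_h^k-\mu_h^{k-1}]_+$ is at most the total variation distance between the trajectory laws of $\pi_k^*$ and $\pi_{k-1}^*$. Changing the policy one step at a time bounds this distance by

$$\tfrac12\sum_{j,s}q_j^k(s)\,\|\pi_{k,j}^*(\cdot\mid s)-\pi_{k-1,j}^*(\cdot\mid s)\|_1\le\sum_j\|q_j^k-q_j^{k-1}\|_1 .$$

The last step uses $q(s)|\pi(a\mid s)-\pi'(a\mid s)|\le|q(s,a)-q'(s,a)|+|q(s)-q'(s)|\pi'(a\mid s)$.

Each $\mu_h^k$ has mass at most one. Summing over $h,s,a$ and the epochs, (16) gives $\sum_{k\in I}\mathcal R_k/G_k\le U+H\lambda P_I$. The same bound holds on every suffix of $I$. Since $G_k$ is nondecreasing, summation by parts proves the lemma. ∎

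**Proof of Lemma 6.** Let $c_k=\widehat V_{g,1}^k(s_1)-b\in[-2H,H]$ and $\bar Y=33H/\gamma\ge33$. Since $\lambda\ge2/\alpha$, we have $U\ge2H^2\sqrt K$, and so $2\eta H^2\le1$.

Suppose $k_1$ is the first index with $Y_{k_1}>\bar Y$. Let $J=[k_0,k_1)$ be the longest interval ending just before $k_1$ on which $Y_k\ge\bar Y/2$. One update raises $Y_k$ by at most $\eta H\le1$. Hence $Y_{k_0}\le\bar Y/2+1$ and

$$|J|\ge\bar Y/(4\eta H).$$

The projection is inactive on $J$, so

$$\sum_{k\in J}Y_kc_k=\frac{Y_{k_1}^2-Y_{k_0}^2}{2\eta}-\frac\eta2\sum_{k\in J}c_k^2\ge-|J| .$$

Apply Lemma 5 on $J$ with the fixed comparator $\bar\pi$. Its left side is at least $(\gamma\bar Y/2-2H-1)|J|\ge\gamma\bar Y|J|/4$. Its right side is at most $2\bar Y/\eta$. Thus $|J|\le8/(\eta\gamma)$. The two bounds on $|J|$ imply $\bar Y\le32H/\gamma$, a contradiction. ∎

**Proof of Theorem 3.** The dual update gives

$$\eta c_k\le Y_{k+1}-Y_k,\qquad Y_{k+1}^2\le Y_k^2+2\eta Y_kc_k+4\eta^2H^2 .$$

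Sum these over $I$, and use Lemma 6 and $U^2\ge4H^4K$. This yields

$$\sum_{k\in I}c_k\le\bar YU,\qquad -\sum_{k\in I}Y_kc_k\le\tfrac12\bar Y^2U+U .$$

For feasible comparators, $\widehat V_{g,1}^k(s_1)-V_g^{\pi_k^*}\ge c_k$. Lemma 5 therefore gives

$$\sum_{k\in I}\big(\widehat V_{f,1}^k(s_1)-V_{f^k}^{\pi_k^*}\big)\le(1+\bar Y)(U+H\lambda P_I)+\tfrac12\bar Y^2U+U .$$

Adding the estimation errors from Lemma 3 to this inequality and to the bound on $\sum_{k\in I}c_k$ proves both claims. ∎
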